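\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\var}{var}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Necessary and Sufficient Conditions for the Law of Large Numbers for Permanents of Random Constrained Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n$ be the permanent of an $n\times n$ matrix with independent rows, the $i$th of which has i.i.d.\ positive weights in $r_i$ uniformly chosen positions and zeros elsewhere. The numbers $r_i$ and the common law of the weights are arbitrary and may depend on $n$. Without any moment assumption, we prove that $T_n/b_n\to1$ in probability for some constants $b_n$ if and only if $\sum_i 1/r_i=o(\sqrt n)$ and the product of the row sums obeys such a law. We also give exact criteria for normalisation by the row sums, for normalisation by the mean when it is finite, and for $L^2$-convergence when the variance is finite. For every weight law and every $b>0$, the probability that $b\le T_n\le 2b$ is at most $50\sqrt n/\sum_i 1/r_i$. Finally, every limit in distribution of $T_n/b_n$ with values in $(0,\infty)$ factors into a contribution of the row sums and an explicit independent Poisson--lognormal variable.

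\vspace{0.1in}\noindent\textbf{Key words:} Random permanents, Weak law of large numbers, Row constraints, Anticoncentration, Griffiths inequality, Alexandrov--Fenchel inequality.

\vspace{0.1in}\noindent\textbf{AMS 2020 Subject Classification:} Primary: 60C05, 60F05, 15A15.
\end{abstract}

\section{Introduction}\label{intro}

Laws of large numbers for permanents of nonnegative random matrices have a long history. (O'Neil, 1970) proved one for $0$--$1$ matrices with a prescribed total of more than $n^{3/2+\epsilon}$ ones, and (Janson, 1994) found a lognormal limit when the total is of order $n^{3/2}$. (Timashev, 1999) gave sufficient conditions for $0$--$1$ matrices with $r\gg\sqrt n$ ones in every row and for stochastic matrices with Dirichlet rows, and (Timashev, 2005) did so for matrices with independent and identically distributed (i.i.d.) entries or rows. Limit theorems based on orthogonal decompositions are collected in (Rempa\l a and Weso\l owski, 2008). Laws on the logarithmic scale appear in (Antunovi\'c, 2011) and (Balogh and Nguyen, 2017). More recently, (Greenhill et al., 2026) estimated the mean permanent under row and column constraints, and (Koehler and Leung, 2026) obtained expansions of the log-permanent for i.i.d.\ entries with small mean. Our starting point is (Ganesan, 2021), where row $i$ contains $r_i$ randomly placed positive weights and $L^2$-convergence is proved when the $r_i$ are large and nearly equal and the weights have small relative variance.

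Here we determine exactly when the weak law holds in Ganesan's model. The $r_i$, the weight distribution and the normalising constants are all arbitrary. The main difficulty is necessity. A large variance does not prevent concentration, and a permanent may be concentrated around a value far below its mean, so moment calculations cannot decide the question. We use instead two structural facts about the permanent as a function of two of its columns: it is the energy of an Ising ferromagnet, and it satisfies the Alexandrov--Fenchel inequality. The same tools give an anticoncentration bound and a description of the positive limit laws.

Theorems~\ref{main} and~\ref{crit} are stated below. Section~\ref{prelim} contains four preliminary propositions, from which the two theorems are derived in Sections~\ref{pf1} and~\ref{pf2}.

\subsection*{\em Constrained Random Matrices}

Let $n\ge2$ and let $r_1,\ldots,r_n\in\{1,\ldots,n\}$ be deterministic. Choose $X=[X_{i,j}]$ uniformly among the $n\times n$ matrices of zeros and ones whose $i$th row sum is $r_i$ for each $i$. Independently of $X$, let $Z_{i,j}$ be i.i.d.\ copies of a random variable $Z\in(0,\infty)$. Both the $r_i$ and the law of $Z$ may vary with $n$. Put $Y_{i,j}=X_{i,j}Z_{i,j}$ and
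\[
T_n:=\per(Y)=\sum_\sigma\prod_{i=1}^nY_{i,\sigma(i)},
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,n\}$. We write $\nu=\E Z$ and $\delta=\E Z^2$, which may be infinite. If $\nu<\infty$, then $\E T_n=\mu_n:=\nu^n\frac{n!}{n^n}\prod_ir_i$. With $r_{low}=\min_ir_i$ and $r_{up}=\max_ir_i$, the theorem of (Ganesan, 2021) says that $T_n/\mu_n\to1$ in $L^2$ provided that
\begin{equation}\label{old}
\frac{\delta}{\nu^2r_{low}}=o\Big(\frac1{\sqrt n}\Big)\quad\text{and}\quad\frac{\delta}{\nu^2r_{low}}-\frac1{r_{up}}=o\Big(\frac1n\Big).
\end{equation}

Let $S_i=\sum_jY_{i,j}$, which is a sum of $r_i$ independent copies of $Z$, and let $S_i'$ be an independent copy of $S_i$. Define
\[
H_n:=\sum_{i=1}^n\frac1{r_i},\qquad
\Delta_n:=\sum_{i=1}^n\E\Big(\frac{S_i-S_i'}{S_i+S_i'}\Big)^2,\qquad
V_n:=\frac{n!}{n^n}\prod_{i=1}^nS_i .
\]

\begin{Theorem}\label{main}
\begin{enumerate}
\item[(a)] There are constants $b_n>0$ with $T_n/b_n\to1$ in probability if and only if
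\begin{equation}\label{cond}
H_n=o(\sqrt n)\quad\text{and}\quad\Delta_n\to0.
\end{equation}
\item[(b)] We have $T_n/V_n\to1$ in probability if and only if $H_n+\Delta_n=o(\sqrt n)$.
\item[(c)] Suppose that $\nu<\infty$ and put $\xi=Z/\nu$. Then $T_n/\mu_n\to1$ in probability if and only if
\[
H_n=o(\sqrt n)\quad\text{and}\quad\Lambda_n:=\sum_{i=1}^n\E\min\Big\{\frac{(\xi-1)^2}{r_i},\,|\xi-1|\Big\}\to0.
\]
\item[(d)] Suppose that $\delta<\infty$. Then $T_n/\mu_n\to1$ in $L^2$ if and only if
\[
H_n=o(\sqrt n)\quad\text{and}\quad\Big(\frac{\delta}{\nu^2}-1\Big)H_n\to0.
\]
\end{enumerate}
\end{Theorem}

Since $H_n\le n/r_{low}$, the conditions~(\ref{old}) imply those in~(d). As an example, take $Z=1$. Then $\Delta_n=0$ and all four criteria reduce to $\sum_i1/r_i=o(\sqrt n)$. This allows $n^{1/3}$ rows with a single one while the other row sums vary freely between $n^{2/3}$ and $n$. In contrast, (\ref{old}) fails as soon as both $\lfloor n/2\rfloor$ and $n$ occur as row sums. To see that (a) is wider than (c), take $r_i=n$ and let $Z$ equal $n^3$ with probability $n^{-3}$ and $1$ otherwise. Then $T_n=n!$ with probability tending to one, while $\mu_n\sim2^nn!$.

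The second theorem concerns what happens when~(\ref{cond}) fails. Consider the assumption that the finite limits
\begin{equation}\label{prof}
h=\lim_n\frac{H_n}{\sqrt n},\qquad\lambda_k=\lim_n\frac{\#\{i:r_i=k\}}{\sqrt n}\quad(k\ge1)
\end{equation}
exist. If $H_n=O(\sqrt n)$, this holds along a subsequence. Put
\[
\theta_m=\frac m2\sum_{(k,l):\,kl=m}\lambda_k\lambda_l,\qquad
\tau^2=\frac{h^2}2-\sum_{m\ge1}\frac{\theta_m}{m^2}=\frac12\Big(h^2-\Big(\sum_{k\ge1}\frac{\lambda_k}k\Big)^2\Big),
\]
where $\tau^2\ge0$ by Fatou's lemma. Let $N$ be standard normal and let $\Pi_m$ be Poisson with mean $\theta_m$, all independent. With $0^0=1$, define
\[
W_\infty:=e^{\tau N-\tau^2/2}\prod_{m\ge1}\Big(1-\frac1m\Big)^{\Pi_m}e^{\theta_m/m}.
\]
The product converges almost surely because $\sum_m\theta_m/m^2<\infty$, and $\PP(W_\infty>0)=e^{-\lambda_1^2/2}$.

\begin{Theorem}\label{crit}
\begin{enumerate}
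\item[(a)] For every $n\ge2$, all $r_1,\ldots,r_n$ and every law of $Z$,
\[
\sup_{b>0}\PP(b\le T_n\le2b)\le\frac{50\sqrt n}{H_n}.
\]
\item[(b)] If (\ref{prof}) holds and $\Delta_n=o(\sqrt n)$, then $T_n/V_n\to W_\infty$ in distribution.
\item[(c)] Suppose that $T_n/b_n\to T_\infty$ in distribution for some constants $b_n>0$, where $0<T_\infty<\infty$ almost surely. Then $H_n=O(\sqrt n)$ and $\Delta_n=O(1)$. Along a subsequence, (\ref{prof}) holds with $\lambda_1=0$ and $V_n/b_n$ converges in distribution to some $V_\infty\in(0,\infty)$, and $T_\infty$ has the law of $V_\infty W_\infty$ with independent factors.
\end{enumerate}
\end{Theorem}

For $0$--$1$ matrices with $r$ ones in each row, $T_n/\mu_n$ thus has a lognormal limit with $\tau^2=h^2/2$ when $r\sim\sqrt n/h$. Taking $h$ large shows that the bound in (a) has the right order as a function of $H_n/\sqrt n$. When $r=o(\sqrt n)$, every interval $[b,2b]$ has vanishing probability. We do not study limit laws for the rescaled logarithm of $T_n$ in that range.

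For sufficiency we divide each row by its sum and apply a Hoeffding decomposition, in the manner of (Janson, 1994) and (Rempa\l a and Weso\l owski, 2008). Poisson products like the one in $W_\infty$ are familiar from (Janson, 1995). For necessity we bound the variance of the bounded variable $e^{-T_n/b}$ from below by projecting it on simple statistics. Projection bounds for fluctuations are classical; see (Wehr and Aizenman, 1990). The work lies in showing that these projections are large with no prior information on the matrix.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm and $(n)_k=n!/(n-k)!$. The notation $f\asymp g$ means that $cg\le f\le Cg$ for positive constants $c,C$. Constants never depend on $n$ and may change from line to line.

Call a random $n\times n$ matrix $P$ \emph{admissible} if its rows $P_1,\ldots,P_n$ are independent and each is an exchangeable random probability vector. For such a matrix, set
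\[
W(P)=\frac{n^n}{n!}\per(P),\qquad u_i=\E\|P_i\|^2,\qquad s(P)=\sum_iu_i,
\]
\[
x_{i,j}=P_{i,j}-\frac1n,\qquad q_{i,k}=\sum_jx_{i,j}x_{k,j},\qquad Q_a=\sum_{i<k}q_{i,k}^a .
\]
The matrices $P^X=[X_{i,j}/r_i]$ and $P^Y=[Y_{i,j}/S_i]$ are admissible. We have $s(P^X)=H_n\ge1$ and $W(P^Y)=T_n/V_n$, and we abbreviate $s_n:=s(P^Y)$.

\begin{Proposition}\label{stoch}
Let $P=P(n)$ be admissible and write $W=W(P)$ and $s=s(P)$.
\begin{enumerate}
\item[(i)] We have $\E W=1$. If $s\le n/2$, then $\E W^2\le\exp(2s^2/n)$.
\item[(ii)] If $s=O(\sqrt n)$, then $W-\prod_{i<k}(1-q_{i,k})\to0$ in probability.
\item[(iii)] We have $W\to1$ in probability if and only if $s=o(\sqrt n)$.
\end{enumerate}
\end{Proposition}

The next two propositions are the core of the necessity proofs.

\begin{Proposition}\label{ising}
Let $\psi(t)=e^{-t}\tanh(t/2)$. For every $b>0$,
\[
H_n\,\E\psi(T_n/b)\le2\sqrt{n\var(e^{-T_n/b})}+2\log n+4.
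\]
\end{Proposition}

\begin{Proposition}\label{flat}
For every $K\ge1$ there is a constant $C_K$, depending only on $K$, with the following property. If $\PP(b/K\le T_n\le Kb)\ge1-10^{-5}$ for some $b>0$, then $s_n\le C_KH_n$.
\end{Proposition}

The last proposition involves only the weights and their row sums.

\begin{Proposition}\label{rows}
\begin{enumerate}
\item[(i)] We have $H_n\le s_n\le H_n+9\Delta_n$ and $\Delta_n\le2s_n$.
\item[(ii)] There are constants $b_n>0$ with $V_n/b_n\to1$ in probability if and only if $\Delta_n\to0$.
\item[(iii)] If $\nu<\infty$, then $V_n/\mu_n\to1$ in probability if and only if $\Lambda_n\to0$.
\end{enumerate}
\end{Proposition}

Two examples with $r_i=n$ illustrate Proposition~\ref{stoch}(iii). If $Z$ has the gamma law with shape $a=a(n)$, then the rows of $P^Y$ are Dirichlet vectors and $s_n=1+(n-1)/(na+1)$. Hence the sufficient condition $na^2\to\infty$ of (Timashev, 1999) is also necessary. Next, let $\PP(Z>z)=z^{-\alpha}$ for $z\ge1$, with $\alpha\in(1,2)$ fixed. A sum of $n-1$ weights is at least $n-1$, and it is at most $2n\nu$ with probability at least $1/2$. Therefore $s_n\asymp n^2\,\E\min\{1,Z^2/n^2\}\asymp n^{2-\alpha}$, and $T_n/V_n\to1$ in probability exactly when $\alpha>3/2$.

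\subsection*{\em Proof of Proposition~\ref{stoch}}

Put $\varepsilon_i=(nu_i-1)/(n-1)$, so that $0\le u_i-1/n\le\varepsilon_i\le u_i\le1$. By exchangeability and $\sum_jx_{i,j}=0$,
\begin{equation}\label{cov}
\E x_{i,j}=0,\qquad\E x_{i,j}x_{i,l}=\frac{\varepsilon_i}{n^2}\big(n\ind\{j=l\}-1\big).
\end{equation}
Thus the $q_{i,k}$, $i<k$, are centred and uncorrelated, with $\E q_{i,k}^2=\varepsilon_i\varepsilon_k(n-1)/n^2$. It follows that
\begin{equation}\label{varQ}
\E Q_1^2=\E Q_2\le\frac{s^2}{2n},\qquad\text{and}\qquad\E Q_2=\frac{s^2}{2n}+o(1)\ \text{ if }s=O(\sqrt n).
\end{equation}

\emph{Proof of (i)}: Let $\E_\sigma$ denote the average over all permutations. Expanding $W=\E_\sigma\prod_i(1+nx_{i,\sigma(i)})$ gives
\[
W=\sum_{k=0}^nW^{(k)},\qquad W^{(k)}=\sum_{|I|=k}W_I,\qquad W_I=\E_\sigma\prod_{i\in I}nx_{i,\sigma(i)}.
\]
The $W_I$ are orthogonal and $W_\emptyset=1$. By~(\ref{cov}),
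\[
\E W_I^2=d_{|I|}\prod_{i\in I}\varepsilon_i,\qquad\text{where}\quad d_k=\E_\sigma\prod_{i\le k}\big(n\ind\{\sigma(i)=i\}-1\big).
\]
Taking the rows to be random standard basis vectors, for which $\varepsilon_i=1$, shows that $d_k\ge0$. For $0\le t\le1/2$,
\begin{align}
\sum_k\binom nkd_kt^k&=\E_\sigma\prod_{i=1}^n\big(1-t+nt\ind\{\sigma(i)=i\}\big)\nonumber\\
&=(1-t)^n\sum_{k=0}^n\frac1{k!}\Big(\frac{nt}{1-t}\Big)^k\le e^{2nt^2}.\label{gen}
\end{align}
Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. Maclaurin's inequality gives
\begin{equation}\label{level}
\E(W^{(k)})^2=d_k\,\mathsf e_k(\varepsilon_1,\ldots,\varepsilon_n)\le\binom nkd_k\Big(\frac sn\Big)^k,
\end{equation}
and (i) follows from~(\ref{gen}) with $t=s/n$. The choices $t=2s/n$ and $t=n^{-1/2}$ also give
\begin{equation}\label{tail}
\E(W^{(k)})^2\le2^{-k}e^{8s^2/n}\ \text{ if }s\le n/4,\qquad d_k=O(n^{-k/2})\ \text{ for fixed }k.
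\end{equation}

\emph{Proof of (ii)}: A \emph{diagram} is a finite hypergraph $\Gamma$ on $\{1,\ldots,v\}$, with repeated edges allowed, in which every edge has at least two vertices and every vertex lies in an edge. Call it \emph{large} if some component has at least three vertices. For a list $\mathbf i=(i_1,\ldots,i_v)$ of distinct rows, let
\[
x_\Gamma(\mathbf i)=\prod_{f\in\Gamma}\Big(\sum_j\prod_{a\in f}x_{i_a,j}\Big).
\]
We claim that if $\Gamma$ has $\ell$ components, then
\begin{equation}\label{diag}
|\E x_\Gamma(\mathbf i)|\le C_\Gamma\,n^{\ell-v}\prod_{a=1}^vu_{i_a}.
\end{equation}

First consider one row $i$, distinct columns $j_1,\ldots,j_t$ and exponents $a_1,\ldots,a_t\ge1$. The expectation of $x_{i,j_1}^{a_1}\cdots x_{i,j_t}^{a_t}$ is $1/(n)_t$ times the expected sum of this monomial over all lists of distinct columns. By inclusion--exclusion, that sum is a fixed linear combination of products of the power sums $\sum_jx_{i,j}^a$. The power sum vanishes for $a=1$, and for $a\ge2$ its modulus is at most $\|P_i\|^2\le1$. So the expectation is $O(u_in^{-t})$.

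Now expand $x_\Gamma(\mathbf i)$ by assigning a column to each edge, and partition the edges according to their columns. A partition whose $p$ classes cover $v_1,\ldots,v_p$ vertices arises from at most $n^p$ assignments. By independence of the rows, it contributes $O(n^{p-v_1-\cdots-v_p}\prod_au_{i_a})$. Merging the vertices of each class in turn reduces $v$ components to at most $\ell$, so $(v_1-1)+\cdots+(v_p-1)\ge v-\ell$. This proves~(\ref{diag}).

Since $s=O(\sqrt n)$, summing~(\ref{diag}) gives
\begin{equation}\label{diag2}
\sum_{\mathbf i}|\E x_\Gamma(\mathbf i)|=O(n^{\ell-v/2}),
\end{equation}
which is $O(1)$ for every diagram and $o(1)$ for large ones. In particular $\E Q_1^4=O(1)$. The square of $\sum_{\mathbf i}x_\Gamma(\mathbf i)$ is a sum of boundedly many expressions of the same type. Their diagrams arise from two copies of $\Gamma$ by identifying some vertices of the first with vertices of the second, and they are large if $\Gamma$ is. Hence
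\begin{equation}\label{negl}
\sum_{\mathbf i}x_\Gamma(\mathbf i)\to0\ \text{ in }L^2\quad\text{for every fixed large }\Gamma.
\end{equation}

For $|I|=k$, M\"obius inversion over the partitions $\mathcal P$ of $I$ gives
\begin{equation}\label{mob}
W_I=\frac{n^k}{(n)_k}\sum_{\mathcal P}\prod_{f\in\mathcal P}\Big((-1)^{|f|-1}(|f|-1)!\sum_j\prod_{i\in f}x_{i,j}\Big).
\end{equation}
Partitions containing a singleton contribute zero. After summing over $I$ with $k$ fixed, those with a block of size at least three are negligible by~(\ref{negl}). Only partitions into pairs remain. Write
\[
F_n(z):=\prod_{i<k}(1-zq_{i,k})=\sum_m\beta_mz^m.
\]
The coefficient $\beta_m$ is a sum over sets of $m$ distinct pairs, and by~(\ref{negl}) the sets whose pairs are not disjoint are negligible. Since $W^{(k)}$ is bounded in $L^2$ and $n^k/(n)_k\to1$, we get, for each fixed $m$,
\[
W^{(2m+1)}\to0\quad\text{and}\quad W^{(2m)}-\beta_m\to0\quad\text{in }L^2.
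\]
For real $q$ we have $|1-zq|^2\le\exp(-2q\operatorname{Re}z+|z|^2q^2)$. Cauchy's estimate on $|z|=2$ therefore gives
\begin{equation}\label{cauchy}
|\beta_m|\le2^{-m}\exp(2|Q_1|+2Q_2).
\end{equation}
The exponential factor is bounded in probability by~(\ref{varQ}). Thus~(\ref{tail}) and~(\ref{cauchy}) control the tails of $\sum_kW^{(k)}$ and $\sum_m\beta_m$ uniformly for large $n$, and $W-F_n(1)\to0$ in probability.

\emph{Proof of (iii)}: Sufficiency follows from (i). Conversely, let $W\to1$ in probability. As $W\ge0$ and $\E W=1$, the convergence holds in $L^1$. Suppose that $s\ge c\sqrt n$ along a subsequence, with $c>0$. Replace rows of $P$, one at a time, by $(1/n,\ldots,1/n)$. Each replacement lowers $s$ by at most one, so we reach an admissible $\widetilde P$ with $s(\widetilde P)=c\sqrt n+O(1)$.

By multilinearity, $\widetilde W=W(\widetilde P)$ is the conditional expectation of $W$ given the unchanged rows. So $\widetilde W\to1$ in $L^1$, and also in $L^{4/3}$ because it is bounded in $L^2$. Let $\widetilde Q_1$ be the statistic $Q_1$ for $\widetilde P$. It is bounded in $L^4$, so $\E[(\widetilde W-1)\widetilde Q_1]\to0$ by H\"older's inequality. But $\widetilde W^{(2)}=-\frac n{n-1}\widetilde Q_1$ by~(\ref{mob}). By orthogonality and~(\ref{varQ}), the same expectation tends to $-c^2/2$, a contradiction. \done

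\subsection*{\em Proof of Proposition~\ref{ising}}

We begin with notation that is also used in the next proof. Write $T=T_n$. Given $Y$ with $T>0$, let $\pi$ be a random permutation with
\[
\PP(\pi=\sigma\mid Y)=\frac1T\prod_iY_{i,\sigma(i)}.
\]
If $T=0$, take $\pi$ uniform. Let $y,y'$ be the first two columns of $Y$. For $i\ne k$, let $B_{i,k}$ be the permanent of $Y$ with rows $i,k$ and columns $1,2$ removed (an empty permanent equals $1$), and put $B_{i,i}=0$. The symmetric form $B(v,w)=\sum_{i,k}B_{i,k}v_iw_k$ is the permanent of $Y$ with its first two columns replaced by $v$ and $w$. Write
\[
y_i=\bar y_i+\eta_it_i,\qquad y_i'=\bar y_i-\eta_it_i,\qquad t_i\ge0,\quad\eta_i\in\{-1,1\},
\]
choosing $\eta_i$ by a fair coin if $t_i=0$. Let $\mathcal G$ be generated by $\bar y$, $t$ and the columns $3,\ldots,n$ of $Y$. The rows are independent and each is exchangeable, so given $\mathcal G$ the $\eta_i$ are independent uniform signs. Moreover,
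\begin{equation}\label{ham}
T=B(y,y')=B(\bar y,\bar y)-2\sum_{i<k}B_{i,k}t_it_k\,\eta_i\eta_k.
\end{equation}

Put $g=e^{-T/b}$. By~(\ref{ham}), given $\mathcal G$ the variable $g$ is proportional to $\exp(\sum_{i<k}J_{i,k}\eta_i\eta_k)$, where $J_{i,k}=2B_{i,k}t_it_k/b\ge0$. The second inequality of (Griffiths, 1967) states that, under the probability measure on $\{-1,1\}^n$ proportional to such a weight, the mean of $\eta_i\eta_k$ is nondecreasing in each of the nonnegative couplings. Setting all couplings other than $J_{i,k}$ to zero, we obtain
\begin{equation}\label{grif}
\E[g\eta_i\eta_k\mid\mathcal G]\ge\tanh(J_{i,k})\,\E[g\mid\mathcal G].
\end{equation}

The indicator $\chi_i=\ind\{t_i=\bar y_i>0\}$ is $\mathcal G$-measurable, and $X_{i,1}-X_{i,2}=\chi_i\eta_i$. Let $T_{i,k}=B_{i,k}(y_iy_k'+y_i'y_k)$. On $\{T>0\}$, the ratio $T_{i,k}/T$ is the conditional probability given $Y$ that $\{\pi(i),\pi(k)\}=\{1,2\}$. When this happens, $\chi_i\chi_k$ equals
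\[
\rho_{i,k}:=(1-X_{i,\pi(k)})(1-X_{k,\pi(i)}).
\]
If $\chi_i=\chi_k=1$, then $T_{i,k}\le4B_{i,k}t_it_k=2bJ_{i,k}$. By concavity of $\tanh$ on $[0,\infty)$, it follows on $\{T>0\}$ that $\tanh J_{i,k}\ge(T_{i,k}/T)\tanh(T/(2b))$. Multiplying~(\ref{grif}) by $\chi_i\chi_k$ and using $\psi(0)=0$, we get
\[
\E\big[g(X_{i,j}-X_{i,l})(X_{k,j}-X_{k,l})\big]\ge\E\big[\psi(T/b)\,\rho_{i,k}\,\ind\{\{\pi(i),\pi(k)\}=\{j,l\}\}\big]
\]
for $(j,l)=(1,2)$, and by symmetry for all $j<l$.

Let $q_{i,k}$ and $Q_1$ now refer to $P^X$. Then
\[
\sum_{j<l}(X_{i,j}-X_{i,l})(X_{k,j}-X_{k,l})=nr_ir_k\,q_{i,k}.
\]
Sum the last inequality over $j<l$, divide by $r_ir_k$ and sum over $i<k$. Since $\rho_{i,i}=0$ on $\{T>0\}$, this gives
\begin{equation}\label{corr}
2n\,\E[gQ_1]\ge\E\Big[\psi(T/b)\sum_{i,k}\frac{\rho_{i,k}}{r_ir_k}\Big].
\end{equation}
With $c_j=\sum_iX_{i,j}/r_i$ we have
\[
\sum_{i,k}\frac{\rho_{i,k}}{r_ir_k}\ge H_n^2-2\sum_k\frac{c_{\pi(k)}}{r_k}\ge H_n^2-2H_n\max_jc_j.
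\]
Each $c_j$ has mean one and is a sum of independent variables in $[0,1]$. Hence $\E e^{c_j}\le e^{e-1}$, and Jensen's inequality gives $\E\max_jc_j\le\log n+2$. As $0\le\psi\le1$, the right side of~(\ref{corr}) is at least $H_n^2\,\E\psi(T/b)-2H_n(\log n+2)$. By $\E Q_1=0$, the Cauchy--Schwarz inequality and~(\ref{varQ}), the left side is at most $2H_n\sqrt{n\var(g)}$. Dividing by $H_n$ finishes the proof. \done

\subsection*{\em Proof of Proposition~\ref{flat}}

In this proof, constants depend only on $K$. Since $s_n\le n\le nH_n$, we may assume that $n$ is large. Multiplying $Z$ by $b^{-1/n}$, we may also assume that $b=1$. Let $\mathcal E=\{1/K\le T\le K\}$.

Let $A_{i,j}$ be the permanent of $Y$ with row $i$ and column $j$ removed. The vector $(A_{i,j})_j$ is exchangeable and independent of row $i$, and $\PP(\pi(i)=j\mid Y)=Y_{i,j}A_{i,j}/T$ on $\{T>0\}$. Choose quantiles $L_i>0$ with
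\begin{equation}\label{quant}
\PP(S_i>L_i)\le\frac1{100}\le\PP(S_i\ge L_i).
\end{equation}

\emph{Step 1: for many rows, $A_{i,1}$ is of order $1/L_i$ with probability bounded below.} Given $\mathcal G$, the variable $B(y,y)$ has mean $B(\bar y,\bar y)$, because $B$ has zero diagonal. From $4B(\bar y,\bar y)=B(y,y)+B(y',y')+2T$ we get $B(y,y)\le4B(\bar y,\bar y)$ and $T\le2B(\bar y,\bar y)$. The first bound implies that $B(y,y)\ge B(\bar y,\bar y)/2$ with conditional probability at least $1/7$. The second then gives
\begin{equation}\label{seventh}
\PP\big(B(y,y)\ge T/4\big)\ge1/7.
\end{equation}

The Alexandrov--Fenchel inequality for permanents of nonnegative matrices (Egorychev, 1981) states that $B(y,v)^2\ge B(y,y)B(v,v)$ for every nonnegative vector $v$. Let $v$ be $y'$ with $\alpha>0$ added to its $i$th coordinate. Then
\[
(T+\alpha A_{i,2})^2\ge2\alpha A_{i,1}B(y,y).
\]
Dividing by $\alpha$ and taking the infimum over $\alpha$ gives the standard consequence $2TA_{i,2}\ge A_{i,1}B(y,y)$. So on the event in~(\ref{seventh}), if $T>0$, we have $A_{i,2}\ge A_{i,1}/8$ for every $i$. By symmetry, for all $j\ne l$,
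\begin{equation}\label{compare}
\sum_i\PP\big(\mathcal E,\ \pi(i)=j,\ A_{i,l}\ge A_{i,j}/8\big)\ge\frac17-10^{-5}.
\end{equation}

Let $\mathcal F_i=\{A_{i,\pi(i)}<1/(100KL_i)\}$. On $\mathcal E\cap\{S_i\le L_i\}$ we have $\PP(\mathcal F_i\mid Y)\le S_i/(100KL_iT)\le1/100$. Hence $\PP(\mathcal E\cap\mathcal F_i)\le1/50$. Put $p_i=\PP(A_{i,1}\ge1/(800KL_i))$. Summing~(\ref{compare}) over the ordered pairs $j\neq l$ and splitting according to $\mathcal F_i$ gives
\[
n(n-1)\Big(\frac17-10^{-5}\Big)\le\sum_i\Big(\frac{n-1}{50}+np_i\Big).
\]
Thus $\sum_ip_i\ge n/20$, and at least $n/40$ rows satisfy $p_i\ge1/40$. Call these rows \emph{good}.

For a bound in the other direction, put $p_i'=\PP(A_{i,1}>10^5K/L_i)$. The variable
\[
\sum_j\frac{Y_{i,j}}{S_i}\,\ind\{A_{i,j}>10^5K/L_i\}
\]
lies in $[0,1]$ and has conditional mean $p_i'$ given row $i$. Since $T=\sum_jY_{i,j}A_{i,j}$, it is at most $10^{-5}$ on $\mathcal E\cap\{S_i\ge L_i\}$. Integrating over $\{S_i\ge L_i\}$ gives $p_i'/100\le2\cdot10^{-5}$. Every good row therefore satisfies
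\begin{equation}\label{good}
\PP\Big(\frac1{800K}\le L_iA_{i,1}\le10^5K\Big)\ge\frac1{40}-\frac1{500}.
\end{equation}

\emph{Step 2: a variance bound for one row.} Generate each row $i$ by placing $r_i$ independent copies of $Z$ in an independent, uniformly random list of $r_i$ distinct columns. As a function of the value $z$ of any one of these weights, $T$ has the form $zA+R$. Here $(A,R)$ is independent of that weight, $A$ has the law of $A_{i,1}$, and $0\le R\le T$. The conditional expectation of $e^{-T}$ given that the weight equals $z$ is the nonincreasing function $\varphi_i(z)=\E e^{-zA-R}$, which is the same for all weights in row $i$.

For a good row, (\ref{good}) and $\PP(R>K)\le10^{-5}$ show that, with probability at least $1/50$, both $1/(800K)\le L_iA\le10^5K$ and $R\le K$ hold. Hence
\[
-\varphi_i'(z)=\E\big[Ae^{-zA-R}\big]\ge c/L_i\qquad(0<z\le2L_i).
\]
Writing each variance as half the mean square difference of two independent copies, we deduce that
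\[
\var\varphi_i(Z)\ge c^2L_i^{-2}\var(\min\{Z,2L_i\}).
\]
All the weights are independent, so Bessel's inequality gives
\[
\sum_ir_i\var\varphi_i(Z)\le\var(e^{-T})\le1.
\]
At most $n/100$ rows have $r_i\var\varphi_i(Z)>100/n$, and at most $n/100$ rows have $1/r_i>100H_n/n$. Some good row $i$ is of neither kind. Writing $r=r_i$, $L=L_i$ and $\bar Z=\min\{Z,2L\}$, we have
\begin{equation}\label{onerow}
\var\bar Z\le\frac{CL^2}{nr},\qquad\frac1r\le\frac{100H_n}n.
\end{equation}

\emph{Step 3: from one row to all rows.} We have $\var\bar Z\ge L^2\,\PP(Z\le L)\,\PP(Z>2L)$, and $\PP(Z\le L)\ge99/100$ by~(\ref{quant}). So~(\ref{onerow}) gives
\begin{equation}\label{rare}
\PP(Z>2L)\le\frac C{nr}\le\frac{C'H_n}{n^2}.
\end{equation}
Let $\bar\nu=\E\bar Z$. If $r\bar\nu<L/2$, then Chebyshev's inequality gives
\[
\PP(S_i\ge L)\le r\,\PP(Z>2L)+4rL^{-2}\var\bar Z\le C/n,
\]
which contradicts~(\ref{quant}) for large $n$. Thus $L\le2r\bar\nu$, and~(\ref{onerow}) with $r\le n$ yields $\var\bar Z\le C\bar\nu^2$.

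Finally, consider any row $k$. By~(\ref{rare}), it contains a weight above $2L$ with probability at most $CH_n/n$. Its truncated weights have sum below $r_k\bar\nu/2$ with probability at most $C/r_k$. Using $\|P^Y_k\|^2\le1$ on these two events, we get
\[
\E\|P^Y_k\|^2\le\frac{CH_n}n+\frac C{r_k}+\frac{4r_k\,\E\bar Z^2}{(r_k\bar\nu)^2}\le C'\Big(\frac{H_n}n+\frac1{r_k}\Big).
\]
Summing over $k$ proves the proposition. \done

\subsection*{\em Proof of Proposition~\ref{rows}}

\emph{Proof of (i)}: Fix a row and drop its index. Write $S=Z_1+\cdots+Z_r$ and $S'=Z_1'+\cdots+Z_r'$. Let $D$ and $u$ be the contributions of this row to $\Delta_n$ and $s_n$. Exchanging $Z_l$ with $Z_l'$ shows that the cross terms in $D$ vanish, so
\[
D=r\,\E\frac{(Z_1-Z_1')^2}{(S+S')^2}\le2r\,\E\frac{Z_1^2}{S^2}=2u.
\]
Also, $u-1/r$ is the mean of the variable $r^{-1}\sum_{k<l}(Z_k-Z_l)^2/S^2\in[0,1]$. On $\{S'\le2S\}$ we have $S^{-2}\le9(S+S')^{-2}$. By exchangeability of the $2r$ weights, this event contributes at most $9D/2$ to the mean. By symmetry and Markov's inequality, $\PP(S'>2S)\le9D/2$. Thus $0\le u-1/r\le9D$, and (i) follows.

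\emph{Proof of (ii)}: This is the classical degenerate convergence criterion for $\sum_i\log S_i$. With $\omega_i=\log(S_i/S_i')$,
\begin{equation}\label{tanh}
\Delta_n=\sum_i\E\tanh^2(\omega_i/2)\asymp\sum_i\E\min\{1,\omega_i^2\}.
\end{equation}
If $V_n/b_n\to1$, then $\prod_i\E\cos(t\omega_i)=|\E e^{\mathrm it\log V_n}|^2\to1$ uniformly for $t\in[0,1]$. Each factor lies in $[0,1]$, so $\sum_i\E(1-\cos t\omega_i)\to0$ uniformly. Integrating over $t$ gives $\Delta_n\to0$.

Conversely, let $\Delta_n\to0$ and let $m_i$ be a median of $\log S_i$. The inequality $\PP(|\log S_i-m_i|>t)\le2\PP(|\omega_i|>t)$ gives $\sum_i\E\min\{1,(\log S_i-m_i)^2\}\to0$. Truncating $\log S_i-m_i$ at $\pm1$ and applying Chebyshev's inequality shows that $\log V_n$, suitably centred, tends to zero in probability.

\emph{Proof of (iii)}: Put $U_i=S_i/(r_i\nu)$. The variable $V_n/\mu_n=\prod_iU_i$ is nonnegative with mean one, so it tends to $1$ in probability if and only if $\prod_i\E\sqrt{U_i}\to1$. Since $\E\sqrt{U_i}=1-\frac12\E(\sqrt{U_i}-1)^2$, this is equivalent to $\sum_i\E(\sqrt{U_i}-1)^2\to0$.

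Let $\Phi(x)=\sqrt{1+x^2}-1\asymp\min\{x^2,|x|\}$. Then $(\sqrt{U_i}-1)^2\asymp\Phi(U_i-1)$. Write $U_i-1=\sum_{l\le r_i}\zeta_l$, where the $\zeta_l$ are independent copies of $(\xi-1)/r_i$. As $\Phi$ is even and convex with $\Phi(2x)\le4\Phi(x)$, the symmetrisation inequalities allow us to multiply the $\zeta_l$ by independent random signs, changing $\E\Phi(\sum_l\zeta_l)$ by a bounded factor. Now average over the signs. Concavity of $\Phi$ as a function of $x^2$ gives an upper bound and the Paley--Zygmund inequality gives a lower bound, so that
\[
\E\Phi(U_i-1)\asymp\E\Phi(\|\zeta\|)=\sum_l\E\frac{\zeta_l^2}{1+\sqrt{1+\|\zeta\|^2}}.
\]
The $l$th fraction is at most $\Phi(\zeta_l)$. It is at least $\Phi(\zeta_l)/3$ on the event $\sum_{k\ne l}|\zeta_k|\le4$, which is independent of $\zeta_l$ and has probability at least $1/2$ because $\E|\xi-1|\le2$. Hence $\E\Phi(U_i-1)\asymp r_i\,\E\Phi(\zeta_1)$. Summing over the rows gives $\sum_i\E(\sqrt{U_i}-1)^2\asymp\Lambda_n$. \done

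\section{Proof of Theorem~\ref{main}}\label{pf1}

\emph{Proof of (b)}: Recall that $T_n/V_n=W(P^Y)$. By Proposition~\ref{stoch}(iii), this tends to $1$ in probability if and only if $s_n=o(\sqrt n)$. By Proposition~\ref{rows}(i), $s_n\asymp H_n+\Delta_n$.

\emph{Proof of (a)}: If~(\ref{cond}) holds, then $T_n/V_n\to1$ by (b), and Proposition~\ref{rows}(ii) supplies the constants $b_n$.

Conversely, suppose that $T_n/b_n\to1$ in probability. By bounded convergence, $\var(e^{-T_n/b_n})\to0$ and $\E\psi(T_n/b_n)\to\psi(1)>0$. So Proposition~\ref{ising} gives $H_n=o(\sqrt n)$. Proposition~\ref{flat} with $K=2$ then gives $s_n=o(\sqrt n)$, and hence $T_n/V_n\to1$ in probability. It follows that $V_n/b_n\to1$ in probability, and $\Delta_n\to0$ by Proposition~\ref{rows}(ii).

\emph{Proof of (c)}: If $T_n/\mu_n\to1$ in probability, then~(\ref{cond}) holds by (a), and $V_n/\mu_n\to1$ by (b). Proposition~\ref{rows}(iii) gives $\Lambda_n\to0$. Conversely, by Proposition~\ref{rows}, the condition $\Lambda_n\to0$ implies first $V_n/\mu_n\to1$ and then $\Delta_n\to0$. If also $H_n=o(\sqrt n)$, then (b) gives $T_n/\mu_n\to1$.

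\emph{Proof of (d)}: Put $\kappa=\delta/\nu^2$, so that $\E S_i^2=r_i\nu^2(r_i+\kappa-1)$. Let $\widehat\E$ denote expectation under the probability measure with density $\prod_i(S_i^2/\E S_i^2)$. Then
\[
\frac{\E T_n^2}{\mu_n^2}=\prod_{i=1}^n\Big(1+\frac{\kappa-1}{r_i}\Big)\cdot\widehat\E\,W(P^Y)^2.
\]
The matrix $P^Y$ is still admissible under this measure, and $\widehat\E\|P_i^Y\|^2=r_i\delta/\E S_i^2\le\kappa/r_i$. Proposition~\ref{stoch}(i) gives
\[
(\kappa-1)H_n\le\E\Big(\frac{T_n}{\mu_n}-1\Big)^2\le\exp\Big((\kappa-1)H_n+\frac{2\kappa^2H_n^2}n\Big)-1,
\]
where the lower bound always holds and the upper bound holds when $\kappa H_n\le n/2$. Since $\kappa H_n=H_n+(\kappa-1)H_n$, the upper bound proves sufficiency. The lower bound and (a) prove necessity. \done

\section{Proof of Theorem~\ref{crit}}\label{pf2}

\emph{Proof of (a)}: The function $\psi$ is decreasing on $[1,2]$ and $\psi(2)>1/10$. A variable in $[0,1]$ has variance at most $1/4$, and $2\log n+4\le4\sqrt n$. Proposition~\ref{ising} therefore gives $\frac1{10}H_n\,\PP(b\le T_n\le2b)\le5\sqrt n$.

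\emph{Proof of (b)}: We first remove the weights. Given $X$, the rows of $P^Y$ are independent and their means are the rows of $P^X$. Thus $\E[W(P^Y)\mid X]=W(P^X)$. Writing $\varepsilon^X,\varepsilon^Y$ for the vectors $(\varepsilon_i)$ of the two matrices, we get from~(\ref{level}) that
\[
\E\big(W(P^Y)-W(P^X)\big)^2=\sum_{k\ge1}d_k\big(\mathsf e_k(\varepsilon^Y)-\mathsf e_k(\varepsilon^X)\big).
\]
Here $\varepsilon_i^Y\ge\varepsilon_i^X$. By Proposition~\ref{rows}(i), $\sum_i(\varepsilon_i^Y-\varepsilon_i^X)\le18\Delta_n$ and $s_n=O(\sqrt n)$. The $k$th term is at most $18d_k\Delta_ns_n^{k-1}$. By~(\ref{tail}), it tends to zero for fixed $k$ and is also bounded by $C2^{-k}$. Hence
\begin{equation}\label{remove}
T_n/V_n-W(P^X)\to0\quad\text{in }L^2.
\end{equation}
From now on $q_{i,k}$, $Q_a$ and $F_n$ refer to $P^X$. By Proposition~\ref{stoch}(ii), it suffices to show that $F_n(1)\to W_\infty$ in distribution.

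We claim that $\E Q_a\to\gamma_a$, where
\[
\gamma_1=0,\qquad\gamma_2=h^2/2,\qquad\gamma_a=\sum_m\theta_mm^{-a}\quad(a\ge3).
\]
The case $a=1$ is immediate and $a=2$ follows from~(\ref{varQ}). For $a\ge3$, write $q_{i,k}=N_{i,k}/(r_ir_k)-1/n$, where $N_{i,k}$ is the number of columns in which rows $i$ and $k$ of $X$ both have a one. In particular, $|q_{i,k}|\le1/\max\{r_i,r_k\}$. For fixed $M$, the pairs with $\max\{r_i,r_k\}>M$ therefore contribute at most $\E Q_2/M$ in absolute value. For the other pairs, $\PP(N_{i,k}=1)=r_ir_k/n+O(n^{-2})$ and $\PP(N_{i,k}\ge2)=O(n^{-2})$, so
\[
\E q_{i,k}^a=(r_ir_k)^{1-a}/n+O(n^{-2}).
\]
There are $O(n)$ such pairs, and by~(\ref{prof}) their total contribution tends to $\frac12\sum_{k,l\le M}\lambda_k\lambda_l(kl)^{1-a}$. Letting $M\to\infty$ proves the claim.

Next expand $\E[Q_{a_1}\cdots Q_{a_t}]$ as a sum over $t$-tuples of pairs of rows. By~(\ref{diag2}), the tuples containing two different but intersecting pairs contribute $o(1)$. In every other tuple, equality of pairs partitions $\{1,\ldots,t\}$ into some number $p$ of blocks. Different blocks have disjoint pairs, so the expectation factorises. Since $|\E q_{i,k}^a|\le1/(nr_ir_k)$ for all $a\ge1$, dropping the disjointness requirement from the factorised sum changes it by $O(H_n^{2p-1}/n^p)=o(1)$. Consequently
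\begin{equation}\label{mom}
\E[Q_{a_1}\cdots Q_{a_t}]\longrightarrow\sum_{\mathcal P}\prod_{f\in\mathcal P}\gamma_{a(f)},\qquad a(f)=\sum_{l\in f}a_l,
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\ldots,t\}$.

Define
\[
Q_1^*=-\tau N+\sum_m\frac{\Pi_m-\theta_m}m,\qquad Q_2^*=\tau^2+\sum_m\frac{\Pi_m}{m^2},\qquad Q_a^*=\sum_m\frac{\Pi_m}{m^a}\quad(a\ge3).
\]
The joint cumulant of $Q_{a_1}^*,\ldots,Q_{a_t}^*$ is $\gamma_{a_1+\cdots+a_t}$, so their joint moments are the limits in~(\ref{mom}). These variables have finite moment generating functions, since $\sum_m\theta_m/m^2<\infty$. By the method of moments, $(Q_1,\ldots,Q_t)\to(Q_1^*,\ldots,Q_t^*)$ in distribution for every $t$.

The function
\[
F_\infty(z)=e^{-zQ_1^*-\tau^2z^2/2}\prod_m\big((1-z/m)e^{z/m}\big)^{\Pi_m}
\]
is almost surely entire, and $F_\infty(1)=W_\infty$. For $|z|<1$,
\[
F_n(z)=\exp\Big(-\sum_{a\ge1}\frac{Q_az^a}a\Big),\qquad F_\infty(z)=\exp\Big(-\sum_{a\ge1}\frac{Q_a^*z^a}a\Big).
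\]
So any finite set of Taylor coefficients of $F_n$ converges jointly in distribution to the corresponding coefficients of $F_\infty$. Together with the tail bound~(\ref{cauchy}), this gives $F_n(1)\to F_\infty(1)$ in distribution.

\emph{Proof of (c)}: The variables $\log(T_n/b_n)$ are bounded in probability as $n\to\infty$. Part (a) gives $H_n=O(\sqrt n)$, and Proposition~\ref{flat} gives $s_n=O(\sqrt n)$. By Proposition~\ref{stoch}(i), $W=T_n/V_n$ has mean one and $\E W^2\le C$. The Paley--Zygmund and Markov inequalities give $\PP(1/2\le W\le8C)\ge1/(8C)$. Hence, for large $n$, $\log(V_n/b_n)$ lies in a fixed bounded interval with probability at least $1/(16C)$.

The Kolmogorov--Rogozin inequality, in the form due to (Esseen, 1968), states that a sum of independent real random variables with symmetrisations $\omega_i$ lies in any given unit interval with probability at most $C_0(\sum_i\E\min\{1,\omega_i^2\})^{-1/2}$, where $C_0$ is absolute. Applying it to $\sum_i\log S_i$ and using~(\ref{tanh}), we get $\Delta_n=O(1)$.

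Pass to a subsequence along which~(\ref{prof}) holds and $V_n/b_n$ converges in distribution to some $V_\infty\in[0,\infty]$. The conditional law of $(S_1,\ldots,S_n)$ given $X$ does not depend on $X$, so $V_n$ is independent of $W(P^X)$. By~(\ref{remove}) and (b), the pair $(V_n/b_n,\,T_n/V_n)$ converges in distribution to $(V_\infty,W_\infty)$ with independent coordinates. Since $0<W_\infty<\infty$ with positive probability, an atom of $V_\infty$ at $0$ or $\infty$ would contradict $0<T_\infty<\infty$. Thus $T_\infty$ has the law of $V_\infty W_\infty$. Its positivity forces $\PP(W_\infty>0)=1$, that is, $\lambda_1=0$. \done

\end{document}
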